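\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title[Ahlfors regularity in every dimension]{Ahlfors regularity of optimal continua in every dimension, without maxitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zucco proved that planar continua of prescribed length which minimize a strictly monotone, locally maxitive set function are \emph{Ahlfors regular}. We extend this theorem to every dimension and to set functions that are not maxitive. In dimension $n\ge3$ maxitivity implies no regularity at all. We replace it by a \emph{screening} condition, which in the plane follows from local maxitivity.

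We prove that the condition holds for \emph{all the eigenvalues} of elliptic operators of order $2m>n-1$, and for all subcritical \emph{Poincar\'e--Sobolev constants} with $p>n-1$, the subhomogeneous ones included. The coefficients are merely measurable, the estimates hold up to a Lipschitz boundary, and the thresholds on $m$ and $p$ are sharp.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with Lipschitz boundary, and let $\mathcal A(\Omega)$ be the family of its open subsets. A set function $F\colon\mathcal A(\Omega)\to\R\cup\{+\infty\}$ is \emph{locally maxitive} if it ignores a small ball that has been cut off from the rest of the set. Precisely, for every nonempty $A\in\mathcal A(\Omega)$ there must be $r_A>0$ such that
\begin{equation}\label{locmax}
F\big((A\setminus\overline B)\cup(B\cap\Omega)\big)=F(A\setminus\overline B)
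\end{equation}
for all open balls $B$ with center in $\Omega$ and radius less than $r_A$.

This notion was introduced by Zucco \cite{zuc}. Three families of set functions, which extend examples of his, will guide us. The first is the \emph{inradius} $R(A)$. The second consists of the \emph{Dirichlet eigenvalues} of order $2m$,
\[
\lambda_j(A):=\min_{\substack{X\subset H^m_0(A)\\ \dim X=j}}\ \max_{u\in X\setminus\{0\}}
\frac{\int \langle\sigma D^mu,D^mu\rangle+Vu^2\,dx}{\int\rho u^2\,dx}.
\]
The third consists of the \emph{Poincar\'e--Sobolev constants}
\[
C_{p,q}(A):=\max_{u\in W^{1,p}_0(A)\setminus\{0\}}
\frac{\big(\int\rho|u|^q\,dx\big)^{p/q}}{\int\langle\sigma\nabla u,\nabla u\rangle^{p/2}+V|u|^p\,dx},
\qquad 1\le q<p^*,
\]
where $1<p<\infty$, $p^*=np/(n-p)$ if $p<n$, and $p^*=\infty$ otherwise. Here $\sigma(x)$ is a symmetric linear map, acting on symmetric $m$-tensors or on vectors. The coefficients are measurable and satisfy, for some $\kappa\ge1$,
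\[
\kappa^{-1}\mathrm{Id}\le\sigma\le\kappa\,\mathrm{Id},\qquad \kappa^{-1}\le\rho\le\kappa,\qquad 0\le V\le\kappa .
\]

Let $\K$ be the class of continua (compact connected sets) $\Sigma\subset\overline\Omega$ with $0<\haus(\Sigma)<\infty$. Given $L>0$, we study the problem
\begin{equation}\label{prob}
\min\{F(\Omega\setminus\Sigma):\ \Sigma\in\K,\ \haus(\Sigma)=L\}.
\end{equation}
We call $F$ \emph{strictly monotone} if it is nondecreasing under inclusion and every $\Sigma\in\K$ of length less than $L$ lies in some $\Sigma'\in\K$ of length at most $L$ with $F(\Omega\setminus\Sigma')<F(\Omega\setminus\Sigma)$. This is the form in which strict monotonicity is used in \cite{zuc}.

\begin{definition}[Ahlfors regularity]
A continuum $\Sigma\in\K$ is \emph{Ahlfors regular} if there are $C_0,r_0>0$ such that
\begin{equation}\label{ahl}
r\le\haus(\Sigma\cap B_r(x))\le C_0r\qquad\text{for all }x\in\Sigma,\ 0<r<r_0 .
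\end{equation}
\end{definition}

The main theorem of \cite{zuc} states that, for $n=2$, the minimizers of \eqref{prob} satisfy \eqref{ahl} with $C_0=2\pi$ whenever $F$ is lower semicontinuous, strictly monotone and locally maxitive. The proof follows an idea of Miranda, Paolini and Stepanov \cite{mipast} and replaces $\Sigma\cap B$ by the circle $\partial B$. (No regularity of $\partial\Omega$ is assumed in \cite{zuc}, but this competitor is admissible only when $\partial B\subset\overline\Omega$. As in \cite{bullem}, we use the Lipschitz condition to treat the remaining balls.)

For $n\ge3$ a sphere has infinite length, and a set of finite length separates nothing. The theorem itself then fails: by Proposition~\ref{prop.counter}, \emph{every} continuum of finite positive length in $\Omega$ is the unique minimizer of some $F$ with the three properties above. A different hypothesis is needed.

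\begin{definition}[Screening]\label{def.screen}
Let $\Sigma\in\K$ and let $B$ be an open ball centered on $\Sigma$ that does not contain $\Sigma$. A Borel set $\Gamma\subset\overline\Omega$ is a \emph{screen} for $B$ if $S:=(\Sigma\setminus B)\cup\Gamma$ is compact, each connected component of $S$ meets $\Sigma\setminus B$, and
\[
F(\Omega\setminus\Sigma')\le F(\Omega\setminus\Sigma)\qquad\text{for every }\Sigma'\in\K\text{ containing }S .
\]
The set function $F$ is \emph{locally screened} if, for all $\Sigma\in\K$ and $\eps>0$, there are $K,r_1>0$ such that each ball $B_r(x)$ with $x\in\Sigma$ and $r<r_1$ has a screen with
\begin{equation}\label{cost}
\haus(\Gamma)\le Kr+\eps\,\haus(\Sigma\cap B_{6r}(x)).
\end{equation}
\end{definition}

We say that $\Sigma\in\K$ is \emph{efficient} if no shorter $\Sigma'\in\K$ satisfies $F(\Omega\setminus\Sigma')\le F(\Omega\setminus\Sigma)$. For example, if $F$ is finite and $\gamma>0$, the minimizers in $\K$ of $F(\Omega\setminus\Sigma)+\gamma\haus(\Sigma)$ are efficient. Our main result consists of the next two theorems. Most of the work lies in the second.

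\begin{theorem}[Regularity]\label{teo.reg}
Let $n\ge2$ and let $F$ be locally screened. Then every efficient continuum is Ahlfors regular. If $F$ is also strictly monotone, then every minimizer of \eqref{prob} is Ahlfors regular.
\end{theorem}

\begin{theorem}[Existence of screens]\label{teo.screen}
The following set functions are locally screened:
\begin{itemize}
\item[(i)] every monotone and locally maxitive set function, if $n=2$;
\item[(ii)] the inradius $R$;
\item[(iii)] $1/\lambda_j$, for every $j\ge1$, if $2m>n-1$;
\item[(iv)] $C_{p,q}$, for every $1\le q<p^*$, if $p>n-1$;
\item[(v)] $f(F_1,\dots,F_k)$, if $F_1,\dots,F_k$ are locally screened and $f$ is nondecreasing in each variable.
\end{itemize}
\end{theorem}

By (i), Theorem~\ref{teo.reg} covers all the set functions allowed in \cite{zuc}. In the plane we also lower the interior constant $2\pi$ to $1+5\pi/3$, provided that \eqref{locmax} holds for small convex sets; see Proposition~\ref{prop.const}.

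In higher dimensions, regularity was known for distance functionals through the work of Paolini and Stepanov \cite{paoste}; see also \cite{gortep}. Item (ii) is in substance theirs, and so is the way we reconnect competitors in Section~\ref{sec.prob}. For the compliance with a length penalization, Ahlfors regularity was proved in the plane by Chambolle, Lamboley, Lemenant and Stepanov \cite{clls} for $p=2$, and by Bulanyi and Lemenant \cite{bullem} for all $p$. Bulanyi \cite{bul} obtained partial $C^{1,\alpha}$ regularity for that problem in $\R^n$, and pointed out that the planar proof of the density bound breaks down for $n\ge3$. We know of no earlier density bound in dimension $n\ge3$ for eigenvalues, or for $C_{p,q}$ with $q>1$.

The idea behind (iii) and (iv) is the following. A fine net around $B$ does not isolate $B$, but it forces an extremal function to be much smaller near $B$ than at some place near the edge of the net. One more piece of obstacle at that place makes up for everything that was removed from $B$. The difficulty is that the place depends on the extremal function, which depends in turn on the obstacle. For eigenvalues we remove this circularity by a finite-dimensional reduction. For the nonlinear constants we serve all possible places at once, by attaching short spikes at every small scale. Neither argument uses a shape derivative or a Lagrange multiplier.

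\begin{corollary}[Spectral optimization]\label{cor.spec}
Let $2m>n-1$. Let $f\colon(0,\infty)^k\to\R$ be lower semicontinuous and nonincreasing in each variable, with $f(t)<f(s)$ whenever $t_j>s_j$ for all $j$. Assume unique continuation: an eigenfunction of $A$ that vanishes on a ball in $A$ vanishes on the whole component containing that ball. Then problem \eqref{prob} with $F=f(\lambda_1,\dots,\lambda_k)$ has a minimizer, and all its minimizers are Ahlfors regular.
\end{corollary}

Unique continuation holds for $(-\Delta)^m$ by analyticity. Thus the corollary applies, for instance, to the maximizers of any Dirichlet eigenvalue of $\Delta^2$ in dimensions $2$, $3$ and $4$. It also holds for all coefficients when $m=1$ and $n=2$ \cite{ale}, which is the case treated in \cite{zuc}. Without unique continuation, the density bound remains valid for all efficient continua.

\begin{corollary}[Poincar\'e--Sobolev constants]\label{cor.ps}
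Let $p>n-1$ and $1\le q<p^*$. Then problem \eqref{prob} with $F=C_{p,q}$ has a minimizer, and all its minimizers are Ahlfors regular. The constant $C_0$ depends only on $n,p,q,\kappa$ and $\Omega$, and not on $L$.
\end{corollary}

For $q=p$ this is the maximization of the first eigenvalue of the $p$-Laplacian, studied in the plane by Tilli and Zucco \cite{tilzuc}. For $q<p$ the constant $C_{p,q}$ is not locally maxitive, and this range is excluded in \cite{zuc} even for $n=2$.

The thresholds in both corollaries are sharp. If $2m\le n-1$, or $1<p\le n-1$, then sets of finite length have zero $(m,2)$-capacity, or zero $(1,p)$-capacity \cite[Theorem~5.1.9]{adahed}. Hence $F(\Omega\setminus\Sigma)=F(\Omega)$, and every admissible continuum is a minimizer. This includes irregular ones, such as a union of segments of lengths $2^{-i}$, $i\ge i_0$, leaving one point in distinct directions.

Section~\ref{sec.sets} contains the geometric constructions and Section~\ref{sec.func} the general facts on set functions. Theorem~\ref{teo.reg} is proved in Section~\ref{sec.prob}. Items (ii)--(iv) of Theorem~\ref{teo.screen} and the two corollaries are proved in Section~\ref{sec.app}.

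\section{Continua, nets and spikes}\label{sec.sets}

We write $\dd(y,Z)$ for the distance from $y$ to $Z$, $\dd_U(y):=\dd(y,\R^n\setminus U)$ for an open set $U$, and $B_s:=B_s(0)$. Sobolev functions are taken quasicontinuous, and those with zero boundary values are extended by zero.

Since $\Omega$ is Lipschitz, there are $a\in(0,1]$ and $r_\Omega>0$ such that:
\begin{itemize}
\item[(D1)] any $y,z\in\overline\Omega$ are joined in $\overline\Omega$ by a curve of length at most $|y-z|/a$;
\item[(D2)] for each $y\in\overline\Omega$ there is a unit vector $e$ with $\dd_\Omega(y+te)\ge at$ for $0\le t\le r_\Omega$;
\item[(D3)] each point of $\partial\Omega$ is an endpoint of a segment of length $r_\Omega$ in $\R^n\setminus\Omega$.
\end{itemize}

We use some standard facts on a continuum $\Sigma\in\K$; see \cite[Section~4.4]{ambtil}. It is connected by rectifiable arcs. If $x\in\Sigma$ and $r\le\diam(\Sigma)/2$, then $\haus(\Sigma\cap B_r(x))\ge r$, and every component of $\Sigma\setminus B_r(x)$ meets $\partial B_r(x)$. Since $\Omega$ is connected, every component of $\Omega\setminus\Sigma$ has points arbitrarily close to $\Sigma$. Finally, a continuum in $\overline\Omega$ of length less than $L$ lies in one of length exactly $L$: add a long curve starting from it and stop at the right time.

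\begin{definition}[Nets]
Let $0<t\le s$ and $z\in\overline\Omega$. Take a maximal $t$-separated subset of $\overline\Omega\cap\overline{B_s(y)}$ and join each of its points to $z$ as in (D1). The union $G$ of $\{z\}$ and these curves is a \emph{$t$-net of $B_s(y)$ rooted at $z$}.
\end{definition}

Such a net is a continuum in $\overline\Omega$, and, with $C=C(n,a)$,
\begin{equation}\label{net}
\dd(\cdot,G)\le t\ \text{ on }\overline\Omega\cap\overline{B_s(y)},\qquad \haus(G)\le C(s/t)^n(s+|y-z|).
\end{equation}

If $p>n-1$, a continuum of diameter at least $s$ in $\overline{B_s(\xi)}$ has $p$-capacity at least $c(n,p)s^{n-p}$ relative to $B_{2s}(\xi)$. The capacitary Poincar\'e inequality therefore gives
\begin{equation}\label{poin}
\|v\|_{L^p(B_{2s}(\xi))}\le C(n,p)\,s\,\|\nabla v\|_{L^p(B_{2s}(\xi))}
\end{equation}
whenever $v$ vanishes quasi everywhere on $Z\cap B_{2s}(\xi)$, where $Z$ is a continuum through $\xi$ with $\diam Z\ge2s$. See \cite[Chapters~5 and~8]{adahed}.

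\begin{lemma}[Functions vanishing on a dense continuum]\label{lem.poin}
Let $Z$ be a continuum.
\begin{itemize}
\item[(i)] Let $p>n-1$, $\diam Z\ge2s$, and $\dd(\cdot,Z)\le s$ on an open set $D$. If $v\in W^{1,p}(\R^n)$ is continuous and vanishes on $Z$, then $\|v\|_{L^p(D)}\le C(n,p)s\|\nabla v\|_{L^p(D+B_{3s})}$.
\item[(ii)] Let $2m>n-1$ and $\eps>0$. There is $\eta=\eta(n,m,\eps)\in(0,1/16]$ such that, if $\diam Z\ge s/8$ and $\dd(\cdot,Z)\le\eta s$ on $\Omega\cap B_s(y)$, then
\[
\|v\|_{L^2(B_s(y))}\le\eps s^m\|D^mv\|_{L^2(B_s(y))}\qquad\text{for all }v\in H^m_0(\Omega\setminus Z).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\xi$ range over a maximal $s$-separated subset of $\{z\in Z:\dd(z,D)\le s\}$. The balls $B_{2s}(\xi)$ cover $D$ and have bounded overlap. Sum the $p$-th powers of \eqref{poin}.

(ii) We may assume $B_s(y)=B_1$ and $v\in C_c^\infty(\Omega\setminus Z)$. As $2m\ge n$, we have $H^m(B_1)\subset W^{1,n}(B_1)\subset L^4(B_1)$. Use (i) with $p=n$ on $\Omega\cap B_{1-3\eta}$, and H\"older's inequality on $B_1\setminus B_{1-3\eta}$. This gives
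\begin{align*}
\|v\|_{L^2(B_1)}&\le C\eta\|\nabla v\|_{L^n(B_1)}+C\eta^{1/4}\|v\|_{L^4(B_1)}\\
&\le C\eta^{1/4}\big(\|v\|_{L^2(B_1)}+\|D^mv\|_{L^2(B_1)}\big),
\end{align*}
and the claim follows for small $\eta$.
\end{proof}

To build a screen for $B_r(x)$ we shall \emph{pass to unit scale}. This means that we apply the map $y\mapsto(y-x)/r$ and keep the names of all objects. The constant $a$ does not change. We always take $r\le1$ so small that, at unit scale, $r_\Omega\ge2$ and $\diam\Sigma\ge10$. Then $0\in\Sigma$, and we fix a point $z_0\in\Sigma\cap\partial B_1$.

The \emph{quasihyperbolic length} of a curve in an open set $U$ is the integral of $1/\dd_U$ along it. The next lemma provides a short set that is within logarithmic quasihyperbolic distance of every point near the edge of a net.

\begin{lemma}[Spikes]\label{lem.spikes}
At unit scale, let $0<\theta\le a/6$, let $G$ be a $\theta$-net of $B_5$ rooted at $z_0$, and put $Z:=\Sigma\cup G$ and $O:=\Omega\setminus Z$. There are a Borel set $P\subset\overline\Omega$ and constants $C,\Lambda$, depending only on $n$ and $a$, such that:
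\begin{itemize}
\item[(i)] $(\Sigma\setminus B_1)\cup G\cup P$ is compact, and each of its components meets $\Sigma\setminus B_1$;
\item[(ii)] $\haus(G\cup P)\le C\theta^{-n}+C\theta\,\haus(\Sigma\cap B_6)$;
\item[(iii)] if $3\le|y|\le4$ and $\dd_O(y)\ge2\delta>0$, then $y$ is joined to a point of $P$ by a curve in $U:=O\cap B_1(y)$ whose quasihyperbolic length in $U$ is at most $\Lambda\log(1/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
1. \emph{Construction.} For every integer $j$ with $2^{-j}\le\theta$, let $X_j$ be a maximal $2^{-j-1}$-separated subset of
\[
Y_j:=\{\xi\in\Omega:\ 2\le|\xi|\le5,\ \ \dd(\xi,Z)\le\dd_\Omega(\xi),\ \ 2^{-j}\le\dd(\xi,Z)<2^{1-j}\}.
\]
For $\xi\in X_j$ choose a nearest point $z_\xi\in Z$. The open ball with center $\xi$ and radius $|\xi-z_\xi|\le\theta$ lies in $O$. The \emph{spike} of $\xi$ is the segment of length $4^{-j}$ that starts at $z_\xi$ and points to $\xi$. Let $P$ be the union of all spikes.

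Every $z_\xi$ lies outside $B_1$, hence in the compact set $(\Sigma\setminus B_1)\cup G$. Each $X_j$ is finite and the lengths of the spikes tend to zero. This proves (i).

2. \emph{Length.} For fixed $j$, the balls $B_{2^{-j}}(z_\xi)\subset B_{3\cdot2^{-j}}(\xi)$, $\xi\in X_j$, lie in $B_6$ and have bounded overlap. Each contains a part of the continuum $Z$ of length at least $2^{-j}$. Therefore $\#X_j\le C2^j\haus(Z\cap B_6)$, and
\[
\haus(P)\le\sum_j4^{-j}\#X_j\le C\theta\,\haus(Z\cap B_6).
\]
Together with \eqref{net}, this gives (ii).

3. \emph{The curve.} Note that $\delta\le\theta/2\le1/12$. Let $y_t:=y+te$ with $e$ as in (D2), and let $t_*$ be the first $t\ge0$ with $\dd(y_t,Z)\le\dd_\Omega(y_t)$. Since $\dd(y_t,Z)\le\theta$ for $t\le1$, we have $t_*\le\theta/a\le1/6$. For $t<t_*$,
\[
\dd_O(y_t)=\dd_\Omega(y_t)\ge\max\{at,2\delta-t\}\ge\tfrac a2(t+\delta).
\]
The bound $\dd_O(y_t)\ge\frac a2(t+\delta)$ also holds at $t=t_*$, by continuity or, if $t_*=0$, by assumption. So $y_{t_*}\in Y_j$ for some $j$ with $a\delta/4\le2^{-j}\le\theta$. Choose $\xi\in X_j$ with $|\xi-y_{t_*}|\le2^{-j-1}$.

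Go along straight segments from $y$ to $y_{t_*}$, then to $\xi$, and then to the tip of the spike of $\xi$. On the second segment $\dd_O\ge2^{-j-1}$, and on the third $\dd_O=|\cdot-z_\xi|$. The three quasihyperbolic lengths in $O$ are thus at most
\[
\tfrac2a\log(1+1/\delta),\qquad 1,\qquad \log2^{j+1}\le\log\frac{8}{a\delta}.
\]
The curve stays in $B_{1/2}(y)$, where $\dd_O\le\theta$. Hence $\dd_U=\dd_O$ along it, and (iii) follows.
\end{proof}

\section{Set functions}\label{sec.func}

We begin with the two parts of Theorem~\ref{teo.screen} that concern general set functions.

\begin{proof}[Proof of Theorem~\ref{teo.screen}\,(i)]
Let $A=\Omega\setminus\Sigma$ and $x\in\Sigma$. Choose $x'\in\Omega$ with $|x'-x|<r$, and put $B':=B_{2r}(x')\supset B_r(x)$. If $\overline{B'}\subset\Omega$, let $\Gamma:=\partial B'$. Otherwise, for small $r$, the set $\partial\Omega\cap\overline{B'}$ lies in an arc of $\partial\Omega$ of length at most $Cr$, and this arc meets every component of $\partial B'\cap\overline\Omega$. Let then $\Gamma$ be the union of the arc and $\partial B'\cap\overline\Omega$.

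In both cases, for small $r$, $\Gamma$ is a continuum of length at most $Cr$ which contains the nonempty set $\Sigma\cap\partial B'$. If $\Sigma'\supset(\Sigma\setminus B_r(x))\cup\Gamma$ and $2r<r_A$, then monotonicity and \eqref{locmax} give
\[
F(\Omega\setminus\Sigma')\le F\big((A\setminus\overline{B'})\cup(B'\cap\Omega)\big)=F(A\setminus\overline{B'})\le F(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.screen}\,(v)]
For each $F_i$ take a screen satisfying \eqref{cost} with $\eps/k$ in place of $\eps$. Their union is a screen for every $F_i$, and hence for $f(F_1,\dots,F_k)$.
\end{proof}

Next we show that the hypotheses of \cite{zuc} give no information when $n\ge3$. Recall that $F$ is \emph{maxitive} if $F(A_1\cup A_2)=\max\{F(A_1),F(A_2)\}$ for disjoint open sets. It is \emph{lower semicontinuous} if $F(A)\le\liminf F(A_i)$ whenever $A_i\to A$ in the Hausdorff sense, that is, whenever $\dd_{A_i}\to\dd_A$ uniformly.

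\begin{proposition}[Maxitivity is not enough]\label{prop.counter}
Let $n\ge3$ and let $\Sigma_0\subset\Omega$ be any continuum of length $L$. There is a lower semicontinuous, strictly monotone, maxitive and locally maxitive $F\colon\mathcal A(\Omega)\to[0,\infty)$ for which $\Sigma_0$ is the only minimizer of \eqref{prob}.
\end{proposition}

\begin{proof}
Put $\chi(U):=\diam\Omega$ if $U$ meets $\Sigma_0$, and $\chi(U):=0$ otherwise. Let $F(\emptyset):=0$ and
\[
F(A):=\sup\Big\{\int_U\dd_A\,dx+\chi(U)|U|:\ U\text{ is a component of }A\Big\}.
\]
This function is monotone and maxitive. If $A_i\to A$, every connected open set $U'\Subset A$ lies in one component of $A_i$ for large $i$. Exhausting each component of $A$ by such sets, we obtain lower semicontinuity.

A nonempty open set $A$ contains two disjoint closed balls, and a small ball $\overline B$ misses one of them. So $F(A\setminus\overline B)$ is bounded away from zero for all small $B$, while $F(B\cap\Omega)\le2\diam(\Omega)|B|$. This proves \eqref{locmax}.

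For $\Sigma\in\K$ we have $\mathcal H^{n-1}(\Sigma)=0$, so $\Omega\setminus\Sigma$ is connected and
\[
F(\Omega\setminus\Sigma)=\int_\Omega\dd(y,\Sigma\cup\partial\Omega)\,dy+\chi(\Omega\setminus\Sigma)|\Omega|.
\]
The integral decreases strictly when a point of $\Omega\setminus\Sigma$ is joined to $\Sigma$, so $F$ is strictly monotone. The integral is also less than $\diam(\Omega)|\Omega|$, so every minimizer contains $\Sigma_0$. A continuum that strictly contains $\Sigma_0$ is longer than $L$, and the claim follows.
\end{proof}

\section{The minimization problem}\label{sec.prob}

\begin{proof}[Proof of Theorem~\ref{teo.reg}]
If $F$ is strictly monotone, every minimizer $\Sigma$ is efficient. Indeed, a shorter continuum with no larger value of $F$ could be enlarged to one of length $L$ with a value less than $F(\Omega\setminus\Sigma)$.

Now let $\Sigma$ be efficient. The lower bound in \eqref{ahl} follows from connectedness. Take $K$ and $r_1\le\diam(\Sigma)/2$ from Definition~\ref{def.screen}, with $\eps=1/48$. Fix $x\in\Sigma$, write $\ell(r):=\haus(\Sigma\cap B_r(x))$, and for $r<r_1$ let $\Gamma$ be a screen for $B_r(x)$ satisfying \eqref{cost}.

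By the coarea inequality there is $s\in(r/2,r)$ such that $\Sigma\cap\partial B_s(x)$ has at most $2\ell(r)/r$ points. Take an $(ar/96)$-net of $B_r(x)$ rooted at $x$, and join each of these points to it by a curve in $\overline\Omega$ of length at most $r/96$. We obtain a continuum $T\supset\Sigma\cap\partial B_s(x)$ with
\[
\haus(T)\le Cr+\ell(r)/48,\qquad C=C(n,a).
\]
Consider
\[
\Sigma':=(\Sigma\setminus B_s(x))\cup T\cup\Gamma .
\]
The set $(\Sigma\setminus B_s(x))\cup T$ is a continuum, and it meets every component of the compact set $(\Sigma\setminus B_r(x))\cup\Gamma$. Hence $\Sigma'\in\K$, and $F(\Omega\setminus\Sigma')\le F(\Omega\setminus\Sigma)$ because $\Gamma$ is a screen. Efficiency gives $\haus(\Sigma')\ge\haus(\Sigma)$, so that
\[
\ell(r/2)\le\ell(s)\le\haus(T)+\haus(\Gamma)\le(K+C)r+\ell(6r)/24 .
\]
For $\Theta(t):=\ell(t)/t$ this reads
\[
\Theta(t)\le2(K+C)+\tfrac12\Theta(12t),\qquad 0<t<r_1/2 .
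\]
Let $i$ be the least integer with $12^it\ge r_1/2$. Iterating $i$ times, we find
\[
\Theta(t)\le4(K+C)+2^{1-i}\haus(\Sigma)/r_1 .
\]
The last term is at most $1$ for small $t$, uniformly in $x$. Thus \eqref{ahl} holds with $C_0=4(K+C)+1$.
\end{proof}

\begin{remark}[Existence]\label{rem.ex}
The existence argument of \cite[Theorem~1.1]{zuc} works in $\R^n$ for monotone, lower semicontinuous $F$. By the theorems of Blaschke and Go\l\k{a}b \cite[Theorems~4.4.15 and~4.4.17]{ambtil}, a minimizing sequence has a subsequence converging to a continuum of length at most $L$, which one then enlarges to length $L$. The functions $1/\lambda_j$ and $C_{p,q}$ are lower semicontinuous, because a test function in $C_c^\infty(A)$ belongs to $C_c^\infty(A_i)$ for large $i$ when $A_i\to A$. This gives existence in Corollaries~\ref{cor.spec} and~\ref{cor.ps}.
\end{remark}

In the plane, the circle is not the best competitor. To use a better one we need \eqref{locmax} for small convex sets. The verifications of \eqref{locmax} in \cite{zuc} apply to such sets too, since they rely on the smallness of the disc and not on its shape.

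\begin{proposition}[A smaller planar constant]\label{prop.const}
Let $n=2$ and let $F$ be monotone. Assume that \eqref{locmax} holds with $B$ replaced by any open convex subset of $\Omega$ of diameter less than $r_A$. If $\Sigma$ is efficient, there is $r_0>0$ such that
\[
\haus(\Sigma\cap B_r(x))\le\Big(1+\frac{5\pi}3\Big)r<2\pi r
\]
whenever $x\in\Sigma$, $r<r_0$ and $B_{2r}(x)\subset\Omega$.
\end{proposition}

\begin{proof}
Pass to unit scale and put $h:=2/\sqrt3-1$. There is an injective curve $\gamma\colon[0,h]\to\Sigma\setminus B_1$, parametrized by arc length, with $|\gamma(0)|=1$. Let $D$ be the interior of the convex hull of $B_1\cup\gamma([0,h])$. The continuum $(\Sigma\setminus D)\cup\partial D$ has no larger value of $F$ than $\Sigma$, so
\[
\haus(\Sigma\cap B_1)+h\le\haus(\Sigma\cap\overline D)\le\haus(\partial D).
\]
The support function of $D$ in the direction $\nu$ is at most
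\[
1+\int_0^h(\gamma'(t)\cdot\nu)_+\,\mathbf 1_{\{\gamma(t)\cdot\nu>1\}}\,dt .
\]
For fixed $t$, the directions with $\gamma(t)\cdot\nu>1$ form an arc of length at most $2\arccos\frac1{1+t}$. The integral of $(\gamma'(t)\cdot\nu)_+$ over that arc is at most $2\sqrt{1-(1+t)^{-2}}$. Cauchy's formula for the perimeter gives
\[
\haus(\partial D)\le2\pi+2\int_0^h\sqrt{1-(1+t)^{-2}}\,dt=2\pi+\frac2{\sqrt3}-\frac\pi3 .
\]
Subtracting $h$ completes the proof.
\end{proof}

\section{Applications}\label{sec.app}

Throughout this section $\Sigma\in\K$ is fixed, $A:=\Omega\setminus\Sigma$, and $x\in\Sigma$. All smallness conditions on $r$ are uniform in $x$. At unit scale, $\zeta\colon\R^n\to[0,1]$ is a fixed smooth function that vanishes near $\overline{B_1}$ and equals $1$ outside $B_2$.

\subsection{Maximum distance problems}

\begin{proof}[Proof of Theorem~\ref{teo.screen}\,(ii)]
Let $r<R(A)$ be small, and let $\Gamma$ be an $(r/2)$-net of $B_{2r}(x)$ rooted at a point of $\Sigma\cap\partial B_r(x)$. Its length is at most $Cr$. Consider a ball in $\Omega$ of radius at least $r$. If it meets $B_r(x)$, it contains a ball of radius $r$ centered in $B_{2r}(x)$, and so it meets $\Gamma$. Hence, if it avoids $(\Sigma\setminus B_r(x))\cup\Gamma$, it lies in $A$. This shows that $\Gamma$ is a screen.
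\end{proof}

For $R$ the restriction to efficient continua matters. In a long rectangle, with $L$ small, all admissible continua give the same inradius.

\subsection{Spectral optimization}

The proof uses no maximum principle and no pointwise estimate. Its first step is a reduction of Lyapunov--Schmidt type.

\begin{proof}[Proof of Theorem~\ref{teo.screen}\,(iii)]
Put $\lambda:=\lambda_j(A)$ and
\[
\mathcal E(u):=\int\langle\sigma D^mu,D^mu\rangle+Vu^2\,dx,\qquad Q(u):=\mathcal E(u)-\lambda\int\rho u^2\,dx .
\]
We also write $Q(\cdot,\cdot)$ for the associated bilinear form.

1. \emph{Reduction to finite dimension.} Cover $\Omega$ by $N_0$ non-overlapping cubes $T_i$ of side $h$, and let $r$ be so small that $|B_{4r}|\le h^n/2$. Suppose that $w\in H_0^m(\Omega)$ satisfies
\begin{equation}\label{means}
\int_{T_i\setminus B_{4r}(x)}w\,dy=0,\qquad i=1,\dots,N_0 .
\end{equation}
Poincar\'e's inequality gives $\|w\|_2\le Ch\|\nabla w\|_2\le C(n,m,\Omega)h\|D^mw\|_2$. We can therefore fix $h$ and $N_0$, independently of $x$ and $r$, so that \eqref{means} implies
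\begin{equation}\label{coerc}
Q(w)\ge\tfrac12\mathcal E(w).
\end{equation}

Pass to unit scale. This multiplies $V$ and all eigenvalues by $r^{2m}$ and preserves \eqref{coerc}. For small $r$ we thus have $\lambda\le1$. From now on, constants denoted by $C$ depend only on $n,m,\kappa,a$. Let $G$ be a $\theta$-net of $B_4$ rooted at $z_0$, where $\theta\le1/16$ will be chosen later. Note that $\diam G\ge1/2$. Put
\[
H:=H^m_0\big(\Omega\setminus((\Sigma\setminus B_1)\cup G)\big).
\]
Let $Y\subset H$ be the subspace defined by the rescaled conditions \eqref{means}, and let
\[
X:=\{u\in H:\ Q(u,w)=0\text{ for all }w\in Y\}.
\]
By \eqref{coerc} and the Lax--Milgram lemma, $H=X\oplus Y$ and $\dim X\le N_0$.

The space $Y$ contains all elements of $H$ supported in $B_4$. Hence $Q(u,\varphi u)=0$ for $u\in X$ and $\varphi\in C_c^\infty(B_4)$. This yields the Caccioppoli inequality
\begin{equation}\label{cacc}
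s^m\|D^mu\|_{L^2(B_s(y))}\le C\|u\|_{L^2(B_{3s/2}(y))},\qquad u\in X,\ B_{3s/2}(y)\subset B_4 .
\end{equation}
Indeed, the usual proof (see \cite{bar}) tests only with $u$ times the $2m$-th power of a cut-off function, and then removes the intermediate derivatives by interpolation and iteration.

2. \emph{The screen.} For $y\in B_4$ put $s_y:=(4-|y|)/4$ and $B^y:=B_{s_y}(y)$. Define seminorms on $X$ by
\[
[u]_y:=s_y\|u\|_{L^2(B^y)},\qquad [u]:=\sup_{y\in B_4}[u]_y .
\]
The unit sphere of $[\,\cdot\,]$ has a $\frac14$-dense subset $\{u_i\}$ with at most $9^{N_0}$ elements. Choose $y_i$ with $[u_i]_{y_i}\ge3/4$. Then every $u\in X$ with $[u]>0$ satisfies $[u]_{y_i}\ge[u]/2$ for some $i$.

The ball $B_{2s_y}(y)$ is covered by at most $C$ balls $B^{y'}$ with $s_{y'}\ge s_y/2$. So $\|u\|_{L^2(B_{2s_y}(y))}\le C[u]/s_y$. By \eqref{cacc}, there is $C_1=C_1(n,m,\kappa)\ge1$ such that
\begin{equation}\label{reverse}
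[u]_y\ge[u]/2\quad\Longrightarrow\quad s_y^m\|D^mu\|_{L^2(B^y)}\le C_1\|u\|_{L^2(B^y)} .
\end{equation}
Let $\eta$ be given by Lemma~\ref{lem.poin}(ii) for the value $1/(2C_1)$, and require $\theta\le\eta$. Let $G_i$ be an $(\eta s_{y_i})$-net of $B^{y_i}$ rooted at $z_0$, and set
\[
\Gamma:=G\cup\bigcup_iG_i,\qquad S:=(\Sigma\setminus B_1)\cup\Gamma .
\]
Then $\Gamma$ is a continuum through $z_0$, and $\haus(\Gamma)\le C(\theta^{-n}+9^{N_0}\eta^{-n})$.

3. \emph{The main estimate.} Let $v\in H^m_0(\Omega\setminus S)\subset H$, and write $v=u+w$ with $u\in X$ and $w\in Y$. We claim that
\begin{equation}\label{key}
[u]\le C\theta\|D^mw\|_2 .
\end{equation}
We may assume $[u]>0$. Choose $y=y_i$ with $[u]_y\ge[u]/2$, and put $s:=s_y\le1$. If $\theta\le\eta s$, then Lemma~\ref{lem.poin}(ii) with $Z=G$ and \eqref{reverse} would give $\|u\|_{L^2(B^y)}\le\frac12\|u\|_{L^2(B^y)}$, which is impossible. Hence $s<\theta/\eta$.

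Now apply the same lemma to $v$ in $B^y$, with $Z=\Gamma$. By \eqref{reverse},
\[
\|v\|_{L^2(B^y)}\le\frac{s^m}{2C_1}\|D^m(u+w)\|_{L^2(B^y)}\le\tfrac12\|u\|_{L^2(B^y)}+\|D^mw\|_2 .
\]
Applied to $w$ in $B_4$, with $Z=G$, the lemma gives $\|w\|_{L^2(B_4)}\le C\|D^mw\|_2$. Since $u=v-w$, it follows that $\|u\|_{L^2(B^y)}\le C\|D^mw\|_2$. Finally $[u]\le2s\|u\|_{L^2(B^y)}$ and $s<\theta/\eta$, which proves \eqref{key}.

4. \emph{Comparison of the eigenvalues.} We have $\zeta u\in H^m_0(A)$. By \eqref{cacc}, \eqref{key} and \eqref{coerc},
\[
Q(\zeta u)-Q(u)\le C\|u\|^2_{H^m(B_2)}\le C\|u\|_{L^2(B_3)}^2\le C[u]^2\le C\theta^2Q(w).
\]
The last constant does not depend on $\theta$, so we may choose $\theta$ with $C\theta^2\le1$. Then
\[
Q(\zeta u)\le Q(u)+Q(w)=Q(v).
\]
Thus $v\mapsto\zeta u$ is a linear map from $H^m_0(\Omega\setminus S)$ to $H^m_0(A)$ that does not increase $Q$.

If $\lambda_j(\Omega\setminus S)<\lambda$, then $Q$ is negative definite on a $j$-dimensional subspace of $H^m_0(\Omega\setminus S)$. The map is injective on this subspace, and $Q$ is negative definite on its image. This gives $\lambda_j(A)<\lambda$, a contradiction. Hence $\lambda_j(\Omega\setminus\Sigma')\ge\lambda_j(\Omega\setminus S)\ge\lambda_j(A)$ for all $\Sigma'\in\K$ containing $S$. At the original scale, $\Gamma$ is a screen satisfying \eqref{cost} even with $\eps=0$.
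\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.spec}]
By Remark~\ref{rem.ex} and Theorems~\ref{teo.reg} and~\ref{teo.screen}, only strict monotonicity remains to be checked. It suffices to show that each $\lambda_j(A)$ can be increased by an arbitrarily short enlargement of $\Sigma$, since one can take the union of $k$ such enlargements.

Let $X$ be the eigenspace of $\lambda_j(A)$, let $u\in X\setminus\{0\}$, and let $\eps>0$. The open set $\{y\in A:\dd(y,\Sigma)<\eps\}$ meets every component of $A$. By unique continuation, $u$ does not vanish almost everywhere on it. By Fubini's theorem, it contains a segment of length at most $\eps$ on which $u\ne0$ on a set of positive length, and hence of positive $n$-capacity. Join this segment to $\Sigma$ by (D1). As $H^m_0\subset W^{1,n}_0$, the function $u$ is no longer admissible. After at most $\dim X$ such steps, each adding length at most $(1+1/a)\eps$, we obtain $\Sigma'\supset\Sigma$ with
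\[
X\cap H^m_0(\Omega\setminus\Sigma')=\{0\}.
\]
The span of the first $j$ eigenfunctions of $\Omega\setminus\Sigma'$ contains some $v\neq0$ that is orthogonal in $L^2(\rho\,dx)$ to the first $j-1$ eigenfunctions of $A$. Since $v\notin X$, its Rayleigh quotient exceeds $\lambda_j(A)$. Thus $\lambda_j(\Omega\setminus\Sigma')>\lambda_j(A)$.
\end{proof}

\subsection{Poincar\'e--Sobolev constants}

Let $p>n-1$ and $1\le q<p^*$, and put
\begin{gather*}
E(u):=\int\langle\sigma\nabla u,\nabla u\rangle^{p/2}+V|u|^p\,dx,\qquad I(u):=\int\rho|u|^q\,dx,\\
\mathcal Lu:=-\operatorname{div}\big(\langle\sigma\nabla u,\nabla u\rangle^{(p-2)/2}\sigma\nabla u\big).
\end{gather*}
For a nonempty $A'\in\mathcal A(\Omega)$, the constant $C_{p,q}(A')$ has a nonnegative extremal $u$, and
\begin{equation}\label{euler}
\mathcal Lu+Vu^{p-1}=\mu\rho u^{q-1}\quad\text{in }A',\qquad\mu:=E(u)/I(u),
\end{equation}
with the convention $u^0=1$. We use three classical results.

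\begin{itemize}
\item[(R1)] \emph{Boundedness} (De Giorgi--Moser iteration, see \cite{ladura}). The extremal $u$ is bounded. If $q\ge p$ and $I(u)=1$, the bound depends only on $n,p,q,\kappa,|\Omega|$ and an upper bound for $\mu$.
\item[(R2)] \emph{H\"older estimate up to the boundary} (\cite{garzie}, \cite[Chapter~4]{malzie}). Assume that, for $z\in\partial A'$ and $0<s\le2$, the set $\overline{B_s(z)}\setminus A'$ contains a continuum of diameter at least $s$, so that the capacity density condition holds. Let $u\in W^{1,p}_0(A')$ be a bounded solution of $\mathcal Lu=g\in L^\infty(A')$. Then $u$ is continuous on $\R^n$, it vanishes outside $A'$, and for $y\in\R^n$ and $0<s\le t\le2$
\[
\operatorname*{osc}_{B_s(y)}u\le C\Big(\frac st\Big)^{\alpha}\Big(\sup_{B_t(y)}|u|+\|t^pg\|_{L^\infty(A'\cap B_t(y))}^{1/(p-1)}\Big).
\]
\item[(R3)] \emph{Weak Harnack inequality} \cite{tru}. If $\psi\ge0$ is bounded and $\mathcal L\psi+V\psi^{p-1}\ge0$ weakly in $B_{4s}(y)$, with $s\le1$, then
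\[
\Big(s^{-n}\int_{B_s(y)}\psi^{\gamma}\,dx\Big)^{1/\gamma}\le C\operatorname*{ess\,inf}_{B_s(y)}\psi .
\]
\end{itemize}
In (R2) and (R3) the positive constants $C,\alpha,\gamma$ depend only on $n,p,\kappa$.

The next lemma estimates the energy saved by releasing the Dirichlet condition near the tip of a spike. It is essential that the saving is only polynomially small in $\delta$.

\begin{lemma}[Energy gain]\label{lem.gain}
Let $0<\delta\le1/4$, and let $U\subset\Omega$ be open with $B_{2\delta}(y)\subset U\subset B_1(y)$. Assume that $y$ is joined to a point $z$ by a curve in $U$ of quasihyperbolic length at most $\Lambda\log(1/\delta)$. Let $u\in W_0^{1,p}(\Omega)$ be continuous and nonnegative. Assume that $u\ge t>0$ on $B_\delta(y)$, and that $u=0$ on a continuum through $z$ which is not contained in $U$. Then there is $\psi\in W^{1,p}_0(U)$ such that
\[
E(\max\{u,t\psi\})\le E(u)-c\,\delta^\beta t^p ,
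\]
where $c,\beta>0$ depend only on $n,p,\kappa,\Lambda$.
\end{lemma}

\begin{proof}
Let $\psi$ minimize $E$ among the functions in $W^{1,p}_0(U)$ that are at least $1$ on $B_\delta(y)$. Then $0\le\psi\le1$, $E(\psi)\le C\delta^{-p}$, and $\mathcal L\psi+V\psi^{p-1}\ge0$ in $U$. The function $w:=\min\{\psi,u/t\}$ is admissible for the same problem, and
\begin{equation}\label{lattice}
E(u)-E(\max\{u,t\psi\})=t^p\big(E(w)-E(\psi)\big).
\end{equation}

1. \emph{The size of $\psi$ near $z$.} For $\xi\in U$, let $h(\xi)$ be the essential infimum of $\psi$ on the ball with center $\xi$ and radius $\dd_U(\xi)/16$. By (R3),
\[
\operatorname*{ess\,inf}_{B_s(\xi)}\psi\ge c\operatorname*{ess\,inf}_{B_{s/4}(\xi)}\psi\qquad\text{if }4s\le\dd_U(\xi).
\]
Using this at most $C\log(1/\delta)$ times with $\xi=y$, we get $h(y)\ge c\delta^C$. The same inequality gives $h(\xi')\ge ch(\xi)$ when $|\xi'-\xi|\le\dd_U(\xi)/16$. An arc that starts at $\xi$ and has length $\dd_U(\xi)/16$ has quasihyperbolic length at least $1/17$. So at most $17\Lambda\log(1/\delta)+1$ such steps lead from $y$ to $z$. Moreover, the variation of $\log\dd_U$ along a curve is at most its quasihyperbolic length. Therefore
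\[
h(z)\ge c\delta^C,\qquad \dd_U(z)\ge\delta^{\Lambda+1}.
\]

2. \emph{The distance between $w$ and $\psi$.} Let $s:=\dd_U(z)/32$. In $B_{2s}(z)$ the function $g:=(h(z)-(\psi-w))_+$ satisfies $0\le g\le u/t$, so \eqref{poin} applies to it. Also $h(z)\le g+(\psi-w)$ and $\psi-w\in W_0^{1,p}(B_1(y))$. Hence
\[
h(z)|B_{2s}|^{1/p}\le\|g\|_{L^p(B_{2s}(z))}+\|\psi-w\|_p\le C\|\nabla(\psi-w)\|_p .
\]
Write $\|\cdot\|:=E(\cdot)^{1/p}$. We have shown that $\|\psi\|\le M$ and $\|\psi-w\|\ge1/M$, with $M=C\delta^{-C}\ge1$.

3. \emph{Uniform convexity.} The norm $\|\cdot\|$ is an $L^p$ norm of functions with values in a Euclidean space. Since $\|\psi\|\le\|w\|$, Clarkson's inequalities give, for $b:=\max\{p,p/(p-1)\}$,
\[
\|w\|^b\ge\Big\|\frac{w+\psi}2\Big\|^b+\Big\|\frac{w-\psi}2\Big\|^b\ge\|\psi\|^b+(2M)^{-b}.
\]
The last step uses that $(w+\psi)/2$ is admissible. By the concavity of the power $p/b$,
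\[
E(w)-E(\psi)\ge\big(M^b+(2M)^{-b}\big)^{p/b}-M^p\ge cM^{p-2b}.
\]
The lemma now follows from \eqref{lattice}.
\end{proof}

In the next proof, the point $y$ is selected by maximizing a weighted function. This is a classical device, related to Domar's argument for subharmonic functions \cite{dom}.

\begin{proof}[Proof of Theorem~\ref{teo.screen}\,(iv)]
Constants denoted by $c,C$ depend only on $n,p,q,\kappa,a$. Passing to unit scale multiplies $V$ by $r^p$, and multiplies $C_{p,q}$ by a factor that is the same for all sets.

1. \emph{The screen.} At unit scale, take $G$, $O$ and $P$ from Lemma~\ref{lem.spikes}, with a small $\theta$ to be chosen later. If $q\ge p$, put $\Gamma:=G\cup P$.

If $q<p$ we add one more net. At the original scale there are $z_1\in\Sigma$ and a unit vector $e$ such that $\dd_A(z_1+te)\ge at$ for all small $t>0$. If $\Sigma\subset\partial\Omega$, this is (D2). Otherwise, take a point of $A$ that is closer to $\Sigma$ than to $\partial\Omega$, let $z_1$ be a nearest point of $\Sigma$, and let $e$ point from $z_1$ towards it. Let $T\ge1$ be a large constant, also chosen later. For small $r$ we have $rT\le1$ and, at unit scale,
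\[
D:=B_T(z_1+Te/a)\subset A .
\]
Let $G'$ be a $1$-net of $D$, rooted at $z_1$ if $z_1\notin B_1$ and at $z_0$ otherwise. Put $\Gamma:=G\cup P\cup G'$.

In both cases $S:=(\Sigma\setminus B_1)\cup\Gamma$ has the topological properties required in Definition~\ref{def.screen}, and
\begin{equation}\label{length}
\haus(\Gamma)\le C(\theta^{-n}+T^{n+1})+C\theta\,\haus(\Sigma\cap B_6).
\end{equation}
Let $\Sigma'\in\K$ contain $S$, put $A':=\Omega\setminus\Sigma'$, and suppose by contradiction that
\begin{equation}\label{contra}
C_{p,q}(A')>C_{p,q}(A).
\end{equation}

2. \emph{Normalization of the extremal.} Let $u\ge0$ be an extremal for $A'$.

Suppose that $q\ge p$. The function $\mu u^{q-p}$ does not depend on the normalization of $u$. At the original scale, with $I(u)=1$, we have $\mu<1/C_{p,q}(A)$. So by (R1) $\mu u^{q-p}$ is bounded independently of $x$, $r$ and $\Sigma'$. Passing to unit scale multiplies it by $r^p$. For small $r$ we thus have $\mu u^{q-p}\le1$ at unit scale. There we normalize by $I(u)=1$, and we put $\tau:=0$.

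Suppose that $q<p$. At unit scale let $J:=E/p-I/q$. Optimizing over multiples of a function, we see that
\[
\min_{W^{1,p}_0(A')}J=-\Big(\frac1q-\frac1p\Big)C_{p,q}(A')^{q/(p-q)},
\]
and likewise for $A$. We normalize $u$ so that it minimizes $J$, which means $\mu=1$, and we put $\tau:=1$. By \eqref{contra},
\begin{equation}\label{Jmin}
J(v)>J(u)\qquad\text{for all }v\in W^{1,p}_0(A).
\end{equation}

In both cases \eqref{euler} gives, in $A'$,
\begin{equation}\label{rhs}
\mu\rho u^{q-1}\le\kappa(u+\tau)^{p-1},\qquad|\mathcal Lu|\le2\kappa(u+\tau)^{p-1}.
\end{equation}
Property (R2) applies to $A'$, by (D3) and because $\Sigma'$ is a continuum of diameter at least $4$. In particular, $u$ is continuous and vanishes on $\Sigma'$ and outside $\Omega$.

3. \emph{The cost of restoring $\Sigma\cap B_1$.} Let $\beta$ be the exponent of Lemma~\ref{lem.gain} for the constant $\Lambda$ of Lemma~\ref{lem.spikes}. Put
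\[
N:=\frac{\beta+1}p,\qquad W:=\max_{|y|\le4}\,(4-|y|)^Nu(y),\qquad u_1:=\zeta u .
\]
The function $u_1$ is continuous and vanishes outside $A$, so $u_1\in W^{1,p}_0(A)$. On $B_3$ we have $u\le W$. Testing \eqref{euler} with $u$ times the $p$-th power of a cut-off function, and using \eqref{rhs}, we get $\int_{B_2}|\nabla u|^p\,dx\le C(W+\tau)^p$. Therefore
\begin{equation}\label{loss}
E(u_1)-E(u)\le C(W+\tau)^p,\qquad \mu\big(I(u)-I(u_1)\big)\le C(W+\tau)^p .
\end{equation}
We claim that
\begin{equation}\label{nogain}
E(v)\ge E(u_1)-C(W+\tau)^p\quad\text{for all }v\in W_0^{1,p}(A)\text{ with }v\ge u_1 .
\end{equation}
For $q<p$ this follows from \eqref{Jmin}, \eqref{loss} and $I(v)\ge I(u_1)$. For $q\ge p$ we have $\mu=E(u)<1/C_{p,q}(A)$ and $I(u_1)\le1$. Hence
\[
E(v)\ge\mu I(v)^{p/q}\ge\mu I(u_1)=E(u)-\mu\big(I(u)-I(u_1)\big),
\]
and \eqref{loss} again gives the claim.

4. \emph{The case $W>\tau$.} Let $W$ be attained at $y$, and put $\omega:=4-|y|>0$. Then $u\le2^Nu(y)$ on $B_{\omega/2}(y)$, and $\tau<W\le4^Nu(y)$. By (R2) and \eqref{rhs} there is a constant $c_0\in(0,1/4]$, independent of $\theta$ and $T$, such that
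\[
u\ge u(y)/2\quad\text{on }B_{2\delta}(y),\qquad\delta:=c_0\omega .
\]
In particular $B_{2\delta}(y)\subset A'$. This ball lies in $\Omega$ and misses the net $G$, so $2c_0\omega\le\theta$. If $\theta\le2c_0$, it follows that $|y|\ge3$. The ball then misses $B_1$ as well, and so it lies in $O$.

By Lemma~\ref{lem.spikes}(iii), we may apply Lemma~\ref{lem.gain} to $u_1$, with $U=O\cap B_1(y)\subset A$, with $t=u(y)/2$, and with the continuum $\Sigma'\supset P$. We obtain $v\in W^{1,p}_0(A)$ with $v\ge u_1$ and
\[
E(u_1)-E(v)\ge c\,\omega^\beta u(y)^p=c\,\omega^{-1}W^p\ge c\,\theta^{-1}W^p .
\]
Since $W+\tau\le2W$, this contradicts \eqref{nogain} as soon as $\theta\le\theta_0(n,p,q,\kappa,a)$.

5. \emph{The case $W\le\tau$.} If $q\ge p$, then $u$ vanishes on $B_4$. So $u=u_1\in W_0^{1,p}(A)$, which contradicts \eqref{contra}.

If $q<p$, then \eqref{loss} gives $J(u_1)\le J(u)+C$. Let $\varphi:=\dd_D\in W_0^{1,p}(A)$. Since $V\le\kappa r^p\le\kappa T^{-p}$, we have $J(\varphi)\le CT^n-cT^{n+q}$. The continuous function $w:=\min\{u_1,\varphi\}$ vanishes outside $D$ and on $\Sigma'\supset G'$. By Lemma~\ref{lem.poin}(i) with $s=1$, and since $q<p$,
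\[
J(w)\ge\int_D(cw^p-Cw^q)\,dx\ge-CT^n .
\]
It follows that
\[
J(\max\{u_1,\varphi\})=J(u_1)+J(\varphi)-J(w)\le J(u)+CT^n-cT^{n+q}.
\]
For $T=T(n,p,q,\kappa,a)$ large, this contradicts \eqref{Jmin}.

Thus \eqref{contra} is impossible, and $\Gamma$ is a screen. Given $\eps>0$, choose $\theta\le\theta_0$ with $C\theta\le\eps$ in \eqref{length}. At the original scale we obtain \eqref{cost}, with $K$ depending only on $n,p,q,\kappa,a,\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.ps}]
Existence was noted in Remark~\ref{rem.ex}. The dependence of $C_0$ follows from that of $K$ and the formula $C_0=4(K+C)+1$ of Section~\ref{sec.prob}. It remains to check strict monotonicity.

Let $U_1,U_2,\dots$ be the components of $A$, and let $\eps>0$. Choose points $y_i\in U_i$ that can be joined to $\Sigma$ by curves in $\overline\Omega$ of length at most $2^{-i}\eps$. Adding these curves gives $\Sigma'\in\K$ with $\haus(\Sigma')\le\haus(\Sigma)+\eps$. A nonnegative extremal $u$ for $\Omega\setminus\Sigma'$ is continuous and vanishes at every $y_i$, by (R2) applied after a dilation. If $C_{p,q}(\Omega\setminus\Sigma')=C_{p,q}(A)$, then $u$ is also an extremal for $A$, and \eqref{euler} holds in $A$. By (R3), $u$ then vanishes on every $U_i$, which is impossible.
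\end{proof}

Two natural set functions are not covered when $n\ge3$: the maximum of the $p$-torsion function, and the higher variational eigenvalues of the $p$-Laplacian. We do not know whether they are locally screened.

\end{document}
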